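# Distance-Based Admission for Collaboration Between Online Apps and Offline Venues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Iosifidis, Shou, and Huang found the optimal tariff for an app that tags a venue as a place-of-interest (POI), when every visitor may play there. They also showed that the app can earn less from a better, more popular, or busier venue. We ask whom the app should allow to play. We keep their single-venue model and add two assumptions: the app measures trip lengths, which users can inflate only by real detours, and users are risk-neutral about a chance to play. Among admission rules with no payments to or from users, the optimum is either open access or a *mileage rule*, under which the chance to play grows linearly with the distance travelled beyond a threshold. Seeing every user's type would not raise the app's revenue. The optimal revenue is nondecreasing in the venue's quality, popularity, and population. If the venue has some initial infrastructure, this revenue has order $\delta^{-1/2}$ for a large congestion factor $\delta$, against $O(\delta^{-1})$ under open access. Finally, a single distance-based schedule still suffices for any atomless distribution of distances and any independent distribution of private tastes.

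## 1 Introduction

### 1.1 Motivations

A restaurant pays for a POI in a game such as Pokemon Go in order to gain customers. Three kinds of users come to play. *Regulars* would have eaten there anyway. *Prospects* like the food but live too far away to come for it alone. *Uninterested users* never buy. All three load the same Wi-Fi network, and only the prospects add to sales.

Yu *et al.* [1] showed that the app should charge the venue a fee and pass its advertising revenue back as a per-player subsidy. They also concluded that a bandwidth-consuming app should prefer a low-quality venue, and that an app with little advertising revenue may prefer an unpopular or quiet one. The cause is that regulars crowd out prospects.

That analysis lets every visitor play, although the app controls its own game. So who should be admitted? The difficulty is that the app cannot tell the three groups apart, and a queue or a weaker reward drives prospects away before regulars. A regular gains the full value of playing, whereas a prospect must spend part of it on the trip.

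A location-based app can, however, see how far a user has travelled. We show that this is all it needs, even though users may take detours.

### 1.2 Our Contributions

We assume measurable trip lengths, risk-neutral users, shared infrastructure, and no payments to or from users. The first three results use the user population of [1].

- *Optimal admission.* Open access or a mileage rule, combined with a two-part tariff, earns as much as any rule and tariff available to an app that sees all user types. Nobody takes a detour (Theorem 1).
- *Revised guidelines.* The optimal revenue is nondecreasing in quality, popularity, and population (Theorem 2). Under the condition for which [1] recommends a low-quality venue, the mileage rule strictly beats the optimum of [1], and quality does not affect revenue (Theorem 3).
- *A square-root law.* With positive initial infrastructure, the optimal revenue has order $\delta^{-1/2}$ as $\delta\to\infty$. Rules that ignore distance, and rules without a lottery at the venue, earn $O(\delta^{-1})$. The ratio to the optimum of [1] is therefore unbounded (Theorem 4).
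- *General populations.* For atomless distances and independent private tastes, one schedule does as well as any rule that sees users' true distances (Theorem 5).

## 2 Literature Review

### 2.1 App–Venue Collaboration

The closest work is [1], which builds on the two-part tariffs of Oi [2]. Its Theorem 2 proves optimality among tariffs when access is open. We retain its subsidy and its argument for extracting the venue's surplus, and we optimize over admission as well. We know of no earlier study of admission in this model. The overuse of a freely accessible congested facility is classical [3]. The distinction between regular and incremental customers is standard in measuring promotions; see [4] for a recent example.

### 2.2 Spatial Price Discrimination

A monopolist may absorb part of its distant customers' transport costs [5]. Buttazzo and Carlier [6] and Chen *et al.* [7] studied location-dependent prices when customers can travel to a better offer. Our rule absorbs transport costs too, but pays in play. The value of this currency depends on how much is issued and on the venue's investment.

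### 2.3 Screening Without Money

Ordeals and quality reductions can target a benefit [8], [9]. Perez-Richet and Skreta [10], [11] studied approval rules based on scores that agents can falsify at a cost. The idea of raising an approval probability just slowly enough to deter falsification appears in their work. Here the designer's gain from a user depends on whether the allocation changes that user's behavior, and the value of the good is endogenous.

Our proof of Theorem 5 uses the posted-price argument of Riley and Zeckhauser [12]. It also uses the observation, familiar from [13], that ordered monopoly prices satisfy one-directional incentive constraints.

## 3 Model

### 3.1 App, Venue, and Users

We first recall the model of [1]. There is a mass $N$ of users. A user's travel cost $c$ is uniform on $[0,c_{\max}]$. Independently, the user is interested in the venue's product ($\omega=1$) with probability $\eta\in(0,1]$, and otherwise has $\omega=0$. An interested visitor obtains utility $U>0$ and gives the venue profit $b>0$.

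The venue has initial infrastructure $I_0\ge0$ and adds $I\ge0$ at cost $kI$, where $k>0$. Put $J=I_0+I$. If $J=0$, nobody can play. Otherwise, when a mass $y$ of users plays (the *load*), the value of playing is
$$t=V-gy,\qquad g=\delta/J-\theta .$$
Here $V>0$ is the base utility, $\delta>0$ the congestion factor, and $\theta\ge0$ the network effect factor. The app earns $\phi y$ from advertising, where $\phi\ge0$. As in [1], we assume $c_{\max}>U+V+\theta N$. We write
$$n=N/c_{\max},\qquad \nu=\eta n,\qquad z=\nu g .$$
Since $n\theta<1$, both $1+ng$ and $1+z$ are positive.

Regulars have $\omega=1$ and $c<U$. They always visit. Prospects have $\omega=1$ and $c>U$, and we call the mass $x$ of visiting prospects the *extra sales*. The POI raises the joint payoff of the app and the venue by
$$\phi y+bx-kI. \tag{1}$$

### 3.2 Admission Rules

We measure distance in units of travel cost. A user can make a trip of any length $a\ge c$, at cost $a$, and the app observes $a$.

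A *schedule* is an upper semicontinuous function $q:[0,\infty)\to[0,1]$. It gives the probability of being allowed to play on arrival. An *offer* is a schedule together with a non-monetary burden $e\ge0$. Accepting it with a trip of length $a$ yields
$$U\omega-a+q(a)t-e .$$
Declining yields $(U\omega-c)^+$, since the user may still visit without playing.

Under an *admission rule*, each user sends a message, and the app draws an offer from a lottery that depends on the message. The user sees the offer before travelling. Draws are independent across users, so the load is deterministic. A rule is

- *omniscient* if the lottery may also depend on the user's type $(\omega,c)$;
- *distance-blind* if it does not see types and uses only constant schedules;
- *all-or-nothing* if its schedules take values in $\{0,1\}$.

To *post* a schedule is to offer it to everyone with $e=0$. *Open access*, the case studied in [1], posts $q\equiv1$.

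### 3.3 Three-Stage Stackelberg Game

In Stage I, the app announces a rule and a tariff. A tariff may be arbitrary, provided that a venue that refuses the POI pays nothing. A two-part tariff charges $l+py$. In Stage II, the venue accepts or refuses and chooses $I$. In Stage III, the users decide.

When there are several equilibria, we select the one that the app prefers. Theorem 1(iii) shows that the improvement over [1] does not depend on this selection.

## 4 Three-Stage Game Analysis

We work backward from Stage III. All proofs are in the supplemental material.

### 4.1 Stage III: Users' Decisions

A prospect at distance $U+s$ comes only if its expected benefit from play is at least $s$. The total benefit handed out is $ty$. This limits what any rule can achieve.

**Lemma 1.** *Let $J>0$. Every equilibrium of every omniscient rule satisfies*
$$t\ge0,\qquad y\le \nu U+nt,\qquad x\le\min\{\nu t,\sqrt{2\nu ty}\}. \tag{2}$$

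The first two conditions say that $y\le y_o$, where
$$y_C=\frac{\nu U+nV}{1+ng},\qquad y_o=\begin{cases}\min\{y_C,V/g\},& g>0,\\ y_C,& g\le0.\end{cases}$$
Open access has load $y_o$ and extra sales $\nu(V-gy_o)$ [1, Propositions 2 and 3]. The two bounds on $x$ cross at
$$y_1=\frac{\nu V}{2+z},$$
where $2y=\nu t$. This load satisfies the first two conditions strictly, so $y_1<y_o$.

The *mileage rule* with parameters $0<\tau\le t$ posts
$$q(a)=\frac{\min\{(a-U)^+,\ \tau\}}{t}. \tag{3}$$
It refunds, in play, the part of a trip that the product alone does not justify. The next proposition shows that it attains the square-root bound in (2).

**Proposition 1.** *Let $J>0$ and $0<y\le y_1$. Put $t=V-gy$ and $\tau=\sqrt{2ty/\nu}$.*

*(i) The rule (3) has an equilibrium with load $y$, extra sales $\nu\tau$, and no detours.*

*(ii) If $g>0$, then for every $\sigma<1$ close enough to $1$, some posted schedule has load $y$ and extra sales $\sqrt\sigma\,\nu\tau$ in every equilibrium.*

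We also need an equilibrium after investments that the app did not intend.

**Lemma 2.** *Every posted schedule has a Stage III equilibrium for every $J>0$.*

### 4.2 Stage II: The Value of the Venue's Investment

Under the per-player charge $p=-\phi$, the venue maximizes (1). We therefore compute the largest gross value $\phi y+bx$ at each investment level. For $J>0$, define
$$W_o(J)=\phi y_o+b\nu(V-gy_o)$$
and
$$W_m(J)=\begin{cases}\dfrac{\nu V(\phi+2b)}{2+z},& z\le 2+2\phi/b,\\[2ex] \dfrac{\nu V(\phi+\rho)}{2z},& z>2+2\phi/b,\end{cases}$$
where $\rho=\sqrt{\phi^2+2b^2z}$ in the second case. Set $W_o(0)=W_m(0)=0$. Both functions are continuous and bounded.

**Proposition 2.** *Let $J>0$. The largest gross value over all omniscient rules is $\max\{W_o,W_m\}$. Open access attains $W_o$. The mileage rule attains $W_m$ with*
$$(t,\tau)=\begin{cases}\left(\dfrac{2V}{2+z},\ \dfrac{2V}{2+z}\right),& z\le2+2\phi/b,\\[2ex] \left(\dfrac{V(\rho-\phi)}{2\rho},\ \dfrac{bV}{\rho}\right),& z>2+2\phi/b.\end{cases} \tag{4}$$
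*Moreover, $W_m>W_o$ if and only if $z>\phi/b$.*

When every willing prospect is served, one more regular player earns $\phi$ and displaces $z$ sales. At $I=0$, the condition $z>\phi/b$ reads $\delta>\phi c_{\max}I_0/(b\eta N)+\theta I_0$. This is the condition under which revenue can fall with quality in [1, Proposition 8]. That threshold thus marks the point where open access stops being the best use of the existing infrastructure.

### 4.3 Stage I: App's Rule and Tariff

Define
$$H=\max_{I\ge0}\{W_o(I_0+I)-kI\},\qquad M=\max_{I\ge0}\{W_m(I_0+I)-kI\}.$$
The number $H$ is the optimal revenue of [1], written there as $\tilde H(-\phi)$. The number $M$ does not depend on $U$.

**Theorem 1.** *We have $M>0$. Let $R^*=\max\{H,M\}$.*

*(i) No omniscient rule, with any tariff, earns the app more than $R^*$.*

*(ii) Without seeing types, the app earns $R^*$ with the tariff $l=R^*$, $p=-\phi$. If $H\ge M$, it uses open access. Otherwise, it uses the mileage rule (3)–(4), evaluated at an investment that attains $M$.*

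*(iii) If $M>H$, then for every $\varepsilon>0$ there are a posted schedule and a two-part tariff that pay the app $M-\varepsilon$ upon acceptance, and that the venue strictly prefers to accept, whichever equilibrium the users play.*

The subsidy of [1] has a second role here. With $p=-\phi$, the app's revenue does not depend on the load, so the app gains nothing by relaxing the rule after the venue has signed. With any $p>-\phi$, it would gain from admitting more players.

## 5 Guidelines for Collaboration

### 5.1 Influence of Quality, Popularity, and Population

Under open access, revenue can strictly decrease in each of $U$, $\eta$, and $N$ [1, Propositions 8, 10, and 12]. Optimal admission removes all three effects.

**Theorem 2.** *On the range $c_{\max}>U+V+\theta N$, the revenue $R^*$ is nondecreasing in each of $U$, $\eta$, and $N$. Hence, if raising one of them strictly lowers $H$, then open access is strictly suboptimal at the higher value.*

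Next, put $\bar U=c_{\max}-V-\theta N$ and
$$\delta_1=\max\left\{\Big(\theta+\frac{\phi}{b\nu}\Big)I_0,\ \frac{(\theta b\nu+\phi)^2(V+\eta\bar U)}{k(b\eta+\phi)}\right\}.$$
Corollary 2 of [1] states that $H$ decreases in $U$ on $(0,\bar U)$ when $\delta>\delta_1$. This is the basis for recommending low-quality venues.

**Theorem 3.** *If $\delta>\delta_1$, then $R^*=M>H$ for every $U\in(0,\bar U)$. The app can earn $M$ without knowing $U$, provided that the venue knows it.*

For the last claim, the app lets the venue choose the distance at which the schedule (3) starts to rise.

### 5.2 Influence of the Congestion Factor

**Theorem 4.** *Fix all parameters except $\delta$, and let $\delta\to\infty$. Then*
$$R^*\sim bV\sqrt{\frac{\nu I_0}{2\delta}}\quad\text{if }I_0>0,\qquad\qquad R^*\sim\frac{\nu b^2V^2}{8k\delta}\quad\text{if }I_0=0 .$$
*In contrast, there is a constant $C$ such that, for all large $\delta$, every distance-blind rule and every omniscient all-or-nothing rule earns at most $CI_0/\delta$ under any tariff. In particular, these rules earn nothing when $I_0=0$.*

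Fixed infrastructure supports a load of order $1/\delta$. The restricted rules need a load proportional to $x$ to generate $x$ extra sales. The mileage rule needs a load of order $x^2$, because the nearest prospects require almost no inducement.

### 5.3 Admission Without a Lottery at the Venue

The monotonicity in Theorem 2 does not need lotteries. Define
$$M_0=\max_{I\ge0}\left\{\frac{\nu V(\phi+b)}{1+z}-kI\right\},$$
where the fraction is $0$ at $J=0$.

**Proposition 3.** *The best revenue over omniscient all-or-nothing rules is $\max\{H,M_0\}$, and it is nondecreasing in $U$, $\eta$, and $N$. It is attained by open access or by posting the walking requirement*
$$q(a)=\mathbf 1\{a\ge U+V/(1+z)\},$$
*with $z$ evaluated at an investment that attains $M_0$.*

## 6 Admission Under Unknown Tastes

We now generalize the population. The travel cost $c$ has any atomless distribution $F$ on $[0,\infty)$. An interested user has a private value $u>0$ in place of $U$, drawn from an arbitrary distribution. Interest and value are independent of $c$.

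**Theorem 5.** *Fix $J>0$. Consider any admission rule that may see $c$ and $\omega$, but not $u$, and any of its equilibria. Then some posted schedule has an equilibrium with no detours, the same load, and at least as many sales.*

At every investment level, therefore, messages, burdens, random offers, and knowledge of users' home locations add nothing to (1). When $u$ is constant, the comparison covers all omniscient rules, for any atomless $F$.

The schedule in Theorem 5 need not be monotone, so it matters that users cannot conceal part of a trip. Under (3), concealment would never help.

## 7 Numerical Results

We evaluate the formulas at two parameter sets that [1] uses to exhibit falling revenue.

- Set A: $N=400$, $c_{\max}=36$, $V=4.5$, $I_0=1$, $k=2$, $b=3$, $\eta=0.5$, $\theta=0.01$, $\phi=0.1$, $\delta=0.3$.
- Set B: $N=200$, $c_{\max}=36$, $U=6$, $V=5$, $I_0=25$, $k=3$, $b=7$, $\theta=0.05$, $\phi=2$, $\delta=9$.

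| Parameters | Open access $H$ | Walking requirement $M_0$ | Mileage rule $M$ |
|---|---|---|---|
| A, $U=2$ | 45.39 | 53.55 | 58.95 |
| A, $U=6$ | 42.42 | 53.55 | 58.95 |
| A, $U=18$ | 39.50 | 53.55 | 58.95 |
| B, $\eta=1/3$ | 35.98 | 52.94 | 57.55 |
| B, $\eta=1/2$ | 32.26 | 67.16 | 77.67 |
| B, $\eta=1$ | 32.26 | 91.84 | 119.40 |

In Set B, open access favors the least popular of the three venues. Optimal admission favors the most popular one, where it earns 3.7 times the open-access revenue.

## 8 Conclusion

In the model of [1], an app that measures trips can earn as much as one that sees every user's type. The tariff keeps its fee-and-subsidy form, and the reasons to avoid good, popular, or busy venues disappear.

The gain can come at the users' expense: under (3), each user receives exactly its payoff without a POI. Our analysis also assumes one venue, a common value of play, a common cost per unit distance, and no location spoofing. We have not determined the optimal rule without these assumptions.

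# Supplemental Material

## A Proof of Lemma 1

If $t<0$, any choice with a positive chance of playing is worse than declining. Then $y=0$ and $t=V>0$, a contradiction. Hence $t\ge0$.

A player must have $c\le U\omega+t$. Therefore $y\le\nu(U+t)+(n-\nu)t=\nu U+nt$.

Let $P(s)$ be the probability that a prospect at distance $U+s$ visits. This user visits only after accepting an offer with $q(a)t\ge s$. Thus $P(s)=0$ for $s>t$, and its probability of playing, multiplied by $t$, is at least $sP(s)$. Consequently,
$$x=\nu\int_0^tP(s)\,ds\le\nu t,\qquad ty\ge\nu\int_0^t sP(s)\,ds .$$
Among functions $0\le P\le1$ with integral $x/\nu$, the indicator of $[0,x/\nu]$ minimizes the last integral. Hence $ty\ge x^2/(2\nu)$. ∎

## B Proof of Proposition 1

Since $y\le y_1$, we have $2y\le\nu t$, so $0<\tau\le t$. Also,
$$y<y_C<\frac{N(U+V)}{c_{\max}-\theta N}<N .$$
Hence $t\le V+\theta N$ and $U+\tau<c_{\max}$.

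**(Step 1)** We construct an equilibrium. For $\sigma\in(0,1]$, post $q=w/t$, where
$$w(a)=\big[\sqrt\sigma\,\tau-\sigma(a_1-a)^+\big]^+,\qquad a_1=U+\sqrt\sigma\,\tau .$$
For $\sigma=1$, this is (3). The function $w$ is zero up to $a_0=a_1-\tau/\sqrt\sigma$, has slope $\sigma$ on $[a_0,a_1]$, and is constant afterward. Take $\sigma$ close enough to $1$ that $a_0\ge0$.

Suppose the play value is $t$. Since $w(a)-a$ is nonincreasing, the direct trip $a=c$ is optimal. An uninterested user gets $w(c)-c\le-(1-\sigma)c$ from accepting, so staying home is optimal.

An interested user gets $U-c+w(c)$ from accepting. This is at least $U-c$, is nonincreasing in $c$, and vanishes at $c=a_1$. Accepting exactly when $c\le a_1$ is therefore optimal.

These choices give extra sales $\nu\sqrt\sigma\,\tau$ and load
$$\frac\nu t\int_{a_0}^{a_1}w(c)\,dc=\frac{\nu\tau^2}{2t}=y .$$
They form an equilibrium. Taking $\sigma=1$ proves (i).

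**(Step 2)** Let $g>0$ and $\sigma<1$. Suppose another equilibrium has load $y'$ and play value $t'$. Let a user's play probabilities in the two equilibria be $Q$ and $Q'$. Adding its two optimality inequalities gives $(t-t')(Q-Q')\ge0$. Integrating over users gives
$$0\le(t-t')(y-y')=-g(y-y')^2 .$$
Thus $y'=y$ and $t'=t$. Since $\sigma<1$, the payoff $U-c+w(c)$ is strictly decreasing in $c$. Prospects with $c<a_1$ must therefore visit, and those with $c>a_1$ must stay home. This proves (ii). ∎

## C Proof of Lemma 2

Allow a user to decline or to choose any pair $(a,Q)$ with $a\ge c$ and $0\le Q\le q(a)$, for payoff $U\omega-a+Qt$. An added pair is never better than the mixture of accepting and declining that has the same play probability. For bounded $t$, we may also bound $a$. The choice set is then compact, because $q$ is upper semicontinuous.

The user's optimal payoff is thus convex in $t$, and its subdifferential is the set of play probabilities of optimal mixed choices. Let $\Phi(t)$ be the integral of these payoffs over users. The loads generated by best responses to $t$ form the nonempty interval $\partial\Phi(t)\subseteq[0,N]$.

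The correspondence $y\mapsto\partial\Phi(V-gy)$ has a closed graph. By Kakutani's theorem, it has a fixed point in $[0,N]$. ∎

## D Proof of Proposition 2

Define
$$f(y)=\phi y+b\sqrt{2\nu y(V-gy)},\qquad L(y)=\phi y+b\nu(V-gy).$$
By Lemma 1, the gross value is at most $f(y)$ on $[0,y_1]$ and at most $L(y)$ on $[y_1,y_o]$. The function $L$ is affine with slope $\phi-bz$, and
$$L(y_1)=f(y_1)=(\phi+2b)y_1,\qquad L(y_o)=W_o .$$
The gross value is therefore at most the larger of $W_o$ and $\max_{[0,y_1]}f$. Open access attains the first, and Proposition 1 attains the second.

**(Step 1)** We maximize $f$. If $g\le0$, then $f$ is increasing. If $g>0$, then $f$ is concave on $[0,V/g]$, and $f'(y_1)=\phi+b(1-z/2)$. So $y_1$ is a maximizer whenever $z\le2+2\phi/b$. This gives the first lines of $W_m$ and (4).

Otherwise, the maximizer over $[0,V/g]$ lies below $y_1$. Substituting $y=V(1+\xi)/(2g)$ gives
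$$f=\frac V{2g}\left(\phi+\phi\xi+b\sqrt{2z}\sqrt{1-\xi^2}\right).$$
By the Cauchy–Schwarz inequality, the maximum is $V(\phi+\rho)/(2g)$, attained at $\xi=\phi/\rho$. There $t=V(1-\xi)/2$ and $\tau=\sqrt{2ty/\nu}=bV/\rho$. This gives the second lines.

**(Step 2)** If $z>\phi/b$, then $L$ is strictly decreasing, so $W_o<L(y_1)\le W_m$. If $z\le\phi/b$, then $W_m=L(y_1)\le L(y_o)=W_o$. ∎

## E Proofs of Theorems 1 and 2

**Theorem 1.** If $I_0>0$, then $M\ge W_m(I_0)>0$. If $I_0=0$, then $W_m(J)\ge bV\sqrt{\nu J/(2\delta)}>kJ$ for all small $J>0$. So $M>0$ in both cases, and $M$ is attained at some $J>0$.

(i) The venue can refuse, so its gain from the POI is nonnegative. The app's revenue is then at most (1), which is at most $R^*$ by Proposition 2.

(ii) Under the stated tariff, the venue's gain from accepting is $\phi y+bx-kI-R^*$. A Stage III equilibrium exists after every investment by Lemma 2, and the gain is at most zero by Proposition 2. It equals zero at the intended investment and equilibrium. Accepting and making that investment is therefore optimal. The app receives $l+(p+\phi)y=R^*$.

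(iii) At an investment attaining $M>H$, we have $W_m>W_o$. Proposition 2 gives $z>\phi/b\ge0$, so $g>0$. Apply Proposition 1(ii) at the optimal load, with $(1-\sqrt\sigma)b\nu\tau<\varepsilon$. Set $l=M-\varepsilon$ and $p=-\phi$.

By making that investment, the venue gains $\varepsilon-(1-\sqrt\sigma)b\nu\tau>0$ in every Stage III equilibrium. Once it accepts, the app receives $l$, whatever happens next. ∎

**Theorem 2.** By the proof of Proposition 2, $R^*$ is the maximum of (1) over $I$, $x$, and $y$ subject to (2), with $t=V-gy$. Neither (1) nor this formula for $t$ involves $U$, $\eta$, or $N$. Raising any of the three only relaxes (2), so $R^*$ is nondecreasing.

If such a change lowers $H$ to $H'<H$, the new optimal revenue is at least the old one. It is therefore at least $H$, and exceeds $H'$. ∎

## F Proof of Theorem 3

Let $H$ be attained at total investment $J_o$. If $J_o=0$, then $H=0<M$. If $J_o>0$ and $z>\phi/b$ there, then $M>H$ by Proposition 2. These two cases cover $\theta=\phi=0$.

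In the remaining case, $J_o\ge J_c$, where
$$J_c=\frac{\delta}{\theta+\phi/(b\nu)}$$
is the level at which $z=\phi/b$. Since $\delta>\delta_1$, we have $J_c>I_0$. With $L$ as in Section D, put
$$W_C(J)=L(y_C)=\frac{(\phi+b\eta)\,n(V+\eta U)\,J}{(1-n\theta)J+n\delta}-b\eta\nu U .$$
This function is concave. Differentiation gives
$$W_C'(J_c)=\frac{(V+\eta U)(\theta b\nu+\phi)^2}{\delta(b\eta+\phi)}<k,$$
where the inequality uses $\delta>\delta_1$ and $U<\bar U$. Hence some $J'\in(I_0,J_c)$ satisfies
$$W_C(J')-kJ'>W_C(J_c)-kJ_c\ge W_C(J_o)-kJ_o .$$

At $J_o$, the function $L$ is nondecreasing and $y_o\le y_C$, so $W_C(J_o)\ge W_o(J_o)$. At $J'$, it is decreasing and $y_1<y_C$, so $W_m(J')\ge L(y_1)\ge W_C(J')$. Combining these inequalities gives $M>H$.

Finally, $M$ and the parameters (4) do not depend on $U$. Let the app set $l=M$ and $p=-\phi$, and let the venue choose $\lambda\ge0$ in the schedule $\min\{(a-\lambda)^+,\tau\}/t$. Every choice of $\lambda$ and $I$ gives the venue a gain of at most $R^*-M=0$. Choosing $\lambda=U$ and the intended investment attains zero, so the venue accepts. ∎

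## G Proofs of Theorem 4 and Proposition 3

**Theorem 4.** If (1) is nonnegative, then $kI\le(\phi+b)N$. We may therefore restrict $J$ to a bounded interval that does not depend on $\delta$. Uniformly over positive $J$ in that interval, $g=(1+o(1))\delta/J$ and $z\to\infty$.

**(Step 1)** For large $\delta$, Proposition 2 gives $R^*=M$. Also, uniformly in $J$,
$$W_m(J)=(1+o(1))A\sqrt J,\qquad A=bV\sqrt{\nu/(2\delta)} .$$
For small $A$, the maximum of $A\sqrt J-k(J-I_0)$ over $J\ge I_0$ is $A\sqrt{I_0}$ if $I_0>0$, and $A^2/(4k)$ if $I_0=0$. Applying this with $(1\pm\varepsilon)A$ in place of $A$ proves both asymptotic formulas.

**(Step 2)** Under an all-or-nothing rule, every visiting prospect plays. Thus $x\le y$.

Under a distance-blind rule, an offer has the same net benefit $w=qt-e\le t$ for all users. An interested user with $s=(c-U)^+$ gains
$$\Gamma(s)=\sup_{\text{messages}}\mathbb E\,(w-s)^+$$
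from the POI. This function is convex, and $\Gamma(t)=0$. A prospect's visit probability $P(s)$ satisfies $-P(s)\in\partial\Gamma(s)$, because other prospects can copy its plan. Hence $x=\nu\int_0^tP(s)\,ds=\nu\Gamma(0)$.

Each regular gains $\Gamma(0)$, which is at most $t$ times its probability of playing. The regulars have mass $\nu U$, so $ty\ge\nu U\,\Gamma(0)=Ux$.

**(Step 3)** For large $\delta$, we have $0\le t\le V$ and $y\le V/g\le2VJ/\delta$. Step 2 gives $x\le\max\{1,V/U\}\,y$ for both classes of rules. Put $C=2V(\phi+b\max\{1,V/U\})$. Then (1) is at most $CJ/\delta-k(J-I_0)$, which is at most $CI_0/\delta$ once $\delta\ge C/k$. ∎

**Proposition 3.** Lemma 1 and Step 2 above give $y\le y_o$ and $x\le\min\{y,\nu t\}$. The two bounds on $x$ cross at $y_2=\nu V/(1+z)<y_o$. The gross value is at most $(\phi+b)y$ below $y_2$, and at most the affine function $L(y)$ above it. It is therefore at most $\max\{(\phi+b)y_2,W_o\}$.

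Under the walking requirement, take $t=V/(1+z)$. An interested user with $c\le U+t$ gets zero by accepting with $a=U+t$. Prospects in this range are willing to accept, while regulars strictly prefer to decline. All other users get a negative payoff from playing. So there is an equilibrium with $x=y=\nu t=y_2$, and indeed $V-gy_2=t$.

The tariff argument of Theorem 1(i)–(ii) now gives the revenue $\max\{H,M_0\}$. Monotonicity follows as in Theorem 2, with $x\le\min\{y,\nu t\}$ replacing the last condition of (2). ∎

## H Proof of Theorem 5

Let $S(v)=\Pr(u\ge v)$ among interested users. This function is nonincreasing and upper semicontinuous, and equals $1$ for $v\le0$. Let the given equilibrium have load $y$, play value $t$, and total sales $X$. As in Lemma 1, $t\ge0$ and
$$X\le\bar X:=\eta N\int S(c-t)\,dF(c),\qquad y\le\bar y:=\bar X+(1-\eta)NF(t).$$

If $y=0$ or $t=0$, no user with $u<c$ visits, so the POI adds no sales. If $y=0$, post $q\equiv0$. If $t=0$, post $q\equiv1$ and let a mass $y\le\bar y$ of the indifferent visitors play. From now on, assume $t,y>0$.

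**(Step 1)** We bound sales in terms of load. For $m>0$, define
$$\pi_m(c)=\max_{v\in[c-t,c]}(m-c+v)S(v),\qquad \Lambda(m)=\eta N\int\pi_m\,dF .$$
The maximum exists and is nonnegative, because the objective's positive part is upper semicontinuous and $v=c$ gives $mS(c)\ge0$. We claim that
$$mX-ty\le\Lambda(m). \tag{5}$$

Fix $c$. Any plan gives an interested user the payoff $(u-c)P+B$. Here $P$ is the visit probability, and $B$ is the expected benefit of play net of detours and burdens. If $Q$ is the play probability, then $B\le tQ\le tP$.

Let $\Pi(u)$ be the supremum of this payoff over plans, for every real $u$. It is convex and vanishes for $u\le c-t$. It has slope $1$ for $u>c$, since staying home can be replaced by visiting without playing. Hence $\Pi(u)=\mathbb E\,(u-v)^+$ for a random variable $v\in[c-t,c]$ whose distribution function is the right derivative of $\Pi$.

The equilibrium visit probability of type $u$ is a subgradient of $\Pi$ at $u$. It therefore equals $\Pr(v<u)+\alpha\Pr(v=u)$ for some $\alpha\in[0,1]$. Thus
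$$mP-tQ\le(m+u-c)P-\Pi(u)\le\mathbb E\big[(m-c+v)^+\mathbf 1\{v\le u\}\big].$$
Averaging over $u$ gives at most $\pi_m(c)$. Integrating over $c$ proves (5), since play by uninterested users only increases $y$.

**(Step 2)** We show that the maximizers are ordered. Let $v_m(c)$ be the largest maximizer. It equals $c$ when $\pi_m(c)=0$, so $c-v_m(c)<m$ always holds. Also $v_m(c)\ge0$, because $v=0$ is feasible and better whenever a negative $v$ is feasible.

Let $v$ and $v'$ be any maximizers at $c$ and $c'$, where $c<c'$. Suppose $v'<v$. Then both points are feasible in both problems. Adding the two optimality inequalities gives
$$(c'-c)\big(S(v)-S(v')\big)\ge0,$$
so $S(v)=S(v')$. Optimality of $v'$ then forces $S(v')=0$. Hence $\pi_m(c')=0$ and $v_m(c')=c'>v$.

Two facts follow. First, $v_m$ is nondecreasing. Second, $S(v')\le S(v)$ for all maximizers $v$ at $c$ and $v'$ at $c'>c$. By the second fact, for each $m$ and all but countably many $c$, all maximizers at $c$ have the same value of $S$.

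**(Step 3)** We implement any nondecreasing function $v(\cdot)$ with $v(c)\in[c-t,c]$. Replace it by its left-continuous version. This changes only countably many values, which form an $F$-null set. Post the upper semicontinuous schedule
$$q(a)=\frac{a-v(a)}t .$$

At play value $t$, accepting yields $u-v(a)$ for an interested user and $-v(a)$ for an uninterested one. The direct trip is therefore optimal. It is optimal for interested users to accept exactly when $u\ge v(c)$, and for the others to accept exactly when $v(c)<0$. The resulting sales and load are
$$X[v]=\eta N\int S(v(c))\,dF,$$
$$y[v]=\frac Nt\int(c-v(c))\big[\eta S(v(c))+(1-\eta)\mathbf 1\{v(c)<0\}\big]\,dF .$$
If $y[v]=y$, these choices form an equilibrium.

Since $v_m\ge0$, we have
$$mX[v_m]-t\,y[v_m]=\Lambda(m). \tag{6}$$
By (5) and (6), the theorem follows whenever $y[v_m]=y$ for some $m$.

**(Step 4)** We show that $y[v_m]$ is continuous in $m$. Fix $m$ and a point $c$ outside the countable set of Step 2. Let $m_j\to m$, and pass to any subsequence along which $v_{m_j}(c)\to v$ and $S(v_{m_j}(c))\to s$.

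The value $\pi_m(c)$ is Lipschitz in $m$, so $(m-c+v)s=\pi_m(c)$. We also have $m-c+v\ge0$ and $s\le S(v)$. Thus $v$ is a maximizer, and $S(v)=S(v_m(c))$. If $\pi_m(c)>0$, it follows that $s=S(v)$. If $\pi_m(c)=0$, then $S(v)=S(c)=0$, and again $s=S(v)$.

Hence $S(v_{m_j}(c))\to S(v_m(c))$ for $F$-almost every $c$. Dominated convergence makes $X[v_m]$ continuous in $m$. By (6), so is $y[v_m]$.

**(Step 5)** We match the load. As $m\to0$, we have $y[v_m]\le Nm/t\to0$.

Let $v_\infty(c)$ be the largest $v\in[c-t,c]$ with $S(v)=S(c-t)$. No smaller point is better than $v_\infty(c)$, so $v_m(c)\ge v_\infty(c)$. Moreover,
$$(m-t)S(c-t)\le\pi_m(c)\le mS(v_m(c)),$$
so $S(v_m(c))\to S(c-t)$ as $m\to\infty$. By upper semicontinuity, every limit point of $v_m(c)$ is at most $v_\infty(c)$. Thus $v_m\to v_\infty$ pointwise. In particular, $v_\infty$ is nonnegative and nondecreasing, and $y[v_m]\to y[v_\infty]$.

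If $y<y[v_\infty]$, the intermediate value theorem gives an $m$ with $y[v_m]=y$, and Step 3 completes the proof.

Otherwise, for $r\in[0,t]$, put $v^r(c)=\min\{v_\infty(c),c-r\}$. This function is nondecreasing, lies in $[c-t,c]$, and has $X[v^r]=\bar X\ge X$. We have $v^r(c)<0$ exactly when $c<r$. Since $F$ is atomless, $y[v^r]$ is continuous in $r$. It equals $y[v_\infty]$ at $r=0$ and $\bar y$ at $r=t$. Some $r$ therefore gives $y[v^r]=y$, and Step 3 supplies the required equilibrium. ∎
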